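# A SHORT PROOF OF CABANNES' THEOREM ON PREDICTION FROM A NETWORK WITH TWO CLOSE STATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A random field with isotropic covariance and differentiable mean is interpolated from $n$ stations by best linear unbiased prediction. A further station is added and moved toward an old one. Cabannes (1980) described the limit of the error variance by expanding the matrix formulas of the predictor. We obtain his results from one observation: up to a correction for the mean, the prediction error at the new station is a fixed orthogonal projection of the increment of the field. This gives his limit formula for fields differentiable in quadratic mean, and shows that the variance is continuous for every field that is continuous but not differentiable in quadratic mean.

His two assertions of discontinuity, for differentiable and for discontinuous fields, fail at certain prediction points and in certain degenerate models. We prove them at suitable prediction points under explicit nondegeneracy conditions.

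Key words: Kriging, orthogonal projection, quadratic mean derivative, nugget effect, network design.

## 1. Introduction and summary:

Does a second measurement, taken very near an existing station, improve the estimated map of a random field $Z$? Let $s(x)$ be the error variance of the best linear unbiased predictor of $Z(x)$ from stations $x_1,\dots,x_n$. Let $s_y(x)$ be the same quantity after a station $y$ is added. For an isotropic covariance $K$ and a differentiable mean, Theorem 3.1 of Cabannes (1980) makes three assertions about the limit $y\to x_n$.

1) If $Z$ is differentiable in quadratic mean (q.m.), $s_y(x)$ does not tend to $s(x)$. Along a direction $u$,
$$\frac{s_y(x)}{s(x)}\to 1-\rho^{*2},\qquad \rho^*=\kappa\,\frac{w'u}{(u'Au)^{1/2}},\tag{1.1}$$
with $A$ positive definite. For $n=1$, $\rho^*$ is proportional to the cosine of the angle between $u$ and $x-x_1$.

2) If $K(h)=\sigma^2(1-ah+o(h))$ with $a>0$, then $s_y(x)\to s(x)$.

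3) If $Z$ is not continuous in q.m., $s_y(x)$ does not tend to $s(x)$.

The original proof, the only one we know, starts from the explicit predictor of Goldberger (1962). It derives a matrix formula for the covariance of two errors and expands that formula term by term, once for each of the first two cases.

The proof given here needs no formula for the weights, no matrix inverse and no expansion of covariance vectors. In Section 2 we show that the error at $y$ is
$$e(y)=P\big(\text{increment from }x_n\text{ to }y\ -\ \text{correction for the mean}\big),$$
where the projection $P$ does not depend on $y$. In Section 3, formula (1.1) follows by dividing this identity by $|y-x_n|$. Assertion 2 follows by dividing it by the norm of the increment (Theorem 3.1). The latter argument covers all continuous nondifferentiable fields. Unlike the original, it does not differentiate $K$ away from the origin.

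The original proof does not establish that $A$ is nonsingular, or that the limiting correlations in assertions 1 and 3 are nonzero. Without qualification these claims are false, as the examples in Section 3 show. Theorem 3.2 supplies the missing step:

- For differentiable fields, $A$ is positive definite and discontinuity occurs at suitable $x$, unless $K$ is constant or, on the line, a finite sum of cosines.
- For discontinuous fields with nonsingular covariance matrices, discontinuity occurs at suitable $x$ if the mean functions do not all vanish at $x_n$, or if $K$ is somewhere continuous and nonzero.

The cosine formula requires the mean functions to have zero gradient at $x_1$. Cabannes' proof assumes this too.

Several ingredients are borrowed. The updating formula (2.2) is Cabannes' Theorem 2.1. We reprove it by a geometric form of the argument he credits to Yi-Ching Yao; for later versions see Barnes and Watson (1992) and Chevalier and Ginsbourger (2012). The use of linear functions with zero expectation is classical; see Jammalamadaka and Sengupta (2007). That two close stations measure a derivative is Cabannes' own interpretation of his result, and here it becomes the proof. Stein (2011), in a related problem, rescales differences of close observations, and uses the fact that low frequencies contribute negligibly to local prediction errors of a nondifferentiable field.

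## 2. The model; the error as a projection; and the updating theorem:

Let
$$Z(x)=f(x)'\beta+Y(x),\qquad x\in\mathbb R^m,$$
where $f:\mathbb R^m\to\mathbb R^p$ is known, $\beta$ is unknown, and $Y$ has mean zero and known covariance. The value $p=0$ (known mean) is allowed. The stations are distinct, and $f(x_1),\dots,f(x_n)$ span $\mathbb R^p$. A predictor $\sum\lambda_jZ(x_j)$ of $Z(x)$ is unbiased when $\sum\lambda_jf(x_j)=f(x)$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2$, and $|\cdot|$ for the Euclidean norm. We also use the following notation:

- $\hat Z(x)=\sum\lambda_j(x)Z(x_j)$ is the best linear unbiased predictor.
- $e(x)=Z(x)-\hat Z(x)=Y(x)-\sum\lambda_j(x)Y(x_j)$ is its error, so that $s(x)=\|e(x)\|^2$.
- $\rho(x,y)$ is the correlation of $e(x)$ and $e(y)$, taken to be $0$ if either error is $0$.
- $V$ is the span of $Y(x_1),\dots,Y(x_n)$.
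- $C=\{\sum b_jY(x_j):\sum b_jf(x_j)=0\}\subset V$, and $P$ is the orthogonal projection onto $C^\perp$.
- $T=\tilde\beta-\beta$, where $\tilde\beta$ is any fixed linear unbiased estimator of $\beta$. The components of $T$ lie in $V$.

**Theorem 2.1:** Put $\Delta=Y(y)-Y(x_n)$. Then
$$e(y)=P\big[\Delta-(f(y)-f(x_n))'T\big],\tag{2.1}$$
$$s_y(x)=s(x)\,[1-\rho^2(x,y)].\tag{2.2}$$

**Proof:** The unbiased predictor $f(x)'\tilde\beta$ has error $Y(x)-f(x)'T$. The errors of all linear unbiased predictors are obtained from this one by adding the elements of $C$. The shortest of them is
$$e(x)=P[Y(x)-f(x)'T].$$
Write this at $y$ and at $x_n$, and subtract. Since $e(x_n)=0$, we get (2.1).

In a predictor from the enlarged network, substitute $Z(y)=\hat Z(y)+e(y)$. This shows that the new unbiased predictors are exactly the old ones plus multiples of $e(y)$. Their errors are therefore $e(x)-b\,e(y)+c$, with $b\in\mathbb R$ and $c\in C$. Both $e(x)$ and $e(y)$ are orthogonal to $C$, so the best $c$ is $0$. Minimizing over $b$ gives (2.2). Q.E.D.

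## 3. Application to the continuity of the error variance and to network design:

From now on $f$ is differentiable and $\langle Y(x),Y(y)\rangle=K(|x-y|)$, with $K(0)=\sigma^2$. We put $h=y-x_n\neq0$. Differentiability in q.m. means that $\Delta=h'\nabla Y+o(|h|)$ in $L^2$ for some random vector $\nabla Y$.

We use Bochner's theorem: if $K$ is continuous, there is a unique finite positive measure $\mu$ such that
$$K(|z|)=\int e^{i\omega'z}\,\mu(d\omega).$$
By uniqueness $\mu$ is invariant under rotations. The map $Y(z)\mapsto e^{i\omega'z}$ extends to a linear isometry into $L^2(\mu)$.

If $s(x)=0$ then $s_y(x)=0$ for every $y$, so only points with $s(x)>0$ are of interest.

**Theorem 3.1:** Let $s(x)>0$.

(a) Let $Z$ be differentiable in q.m. There are a vector $w$ and a nonnegative definite matrix $A$, both independent of $y$, with the following property. For every unit vector $u$ such that $u'Au>0$, formula (1.1) holds as $y=x_n+tu\to x_n$, with $\kappa=s(x)^{-1/2}$.

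Suppose moreover that $n=1$ and that $f$ has zero gradient at $x_1$, as for a constant mean. Write $K(t)=\sigma^2(1-\frac{a^2}{2}t^2+o(t^2))$ with $a>0$, and $r=|x-x_1|$. Then
$$\rho^*=\frac{-K'(r)}{\sigma a\sqrt{s(x)}}\,\cos\theta,\tag{3.1}$$
where $\theta$ is the angle between $u$ and $x-x_1$.

(b) Let $Z$ be continuous but not differentiable in q.m., as when $K(t)=\sigma^2(1-at+o(t))$ with $a>0$. Then $s_y(x)\to s(x)$ as $y\to x_n$.

(c) Let $K$ be the sum of a continuous covariance and a white noise covariance of variance $\tau^2>0$. Then $s_y(x)\to s(x)$ if and only if $\lambda_n(x)=0$.

**Proof:** By (2.2) it is enough to study $\rho(x,y)$.

(a) Since $P$ is bounded and linear, (2.1) gives
$$e(y)=h'D+o(|h|),\qquad D_i=P\big[\partial_iY-\partial_if(x_n)'T\big].\tag{3.2}$$
Thus $e(x_n+tu)/t\to u'D$ in $L^2$. A squared correlation is unchanged by rescaling, so $\rho^2(x,y)$ tends to the squared correlation of $e(x)$ and $u'D$. This is (1.1), with
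$$w=\operatorname{Cov}(D,e(x)),\qquad A=\operatorname{Cov}(D).$$

Now let $n=1$ and $\nabla f(x_1)=0$. From
$$\|\Delta\|^2=-2\langle Y(x_1),\Delta\rangle=2[\sigma^2-K(|h|)]=\sigma^2a^2|h|^2+o(|h|^2)$$
we see that $\operatorname{Cov}(\nabla Y)=\sigma^2a^2I$ and that $\nabla Y$ is orthogonal to $V$. Hence $D=\nabla Y$, $A=\sigma^2a^2I$, and
$$w=\operatorname{Cov}(\nabla Y,Y(x))=\nabla_yK(|x-y|)\big|_{y=x_1}=-K'(r)\,\frac{x-x_1}{r}.$$
This proves (3.1).

For the other two cases, note that (2.1) and $Pe(x)=e(x)$ give
$$e(y)=P\Delta+O(|h|),\qquad \langle e(x),e(y)\rangle=\langle e(x),\Delta\rangle+O(|h|).\tag{3.3}$$

(b) Put $\delta=\|\Delta\|$. We claim that $|h|=o(\delta)$. In the special case named, this is immediate from $\delta^2\sim2\sigma^2a|h|$. In general $\int|\omega|^2d\mu=\infty$, since otherwise dominated convergence would make $Y$ differentiable. Isotropy and Fatou's lemma then give
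$$\frac{\delta^2}{|h|^2}=\int\frac{|e^{i\omega_1|h|}-1|^2}{|h|^2}\,d\mu\to\infty.$$

For every $z$ and $R$, splitting the integral at $|\omega|=R$ and applying the Cauchy–Schwarz inequality gives
$$|\langle Y(z),\Delta\rangle|\le\int|e^{i\omega'h}-1|\,d\mu\le\sigma^2R|h|+\delta\,\mu\{|\omega|>R\}^{1/2}.$$
As $R$ is arbitrary, $\langle Y(z),\Delta\rangle=o(\delta)$. Consequently $\langle e(x),\Delta\rangle=o(\delta)$, and the projection of $\Delta$ on the finite-dimensional space $C$ is $o(\delta)$. By (3.3), $\|e(y)\|\sim\delta$ and $\langle e(x),e(y)\rangle=o(\delta)$. So $\rho(x,y)\to0$.

(c) Here $\langle Y(z),\Delta\rangle$ tends to $-\tau^2$ if $z=x_n$, and to $0$ otherwise. The point $x$ is not a station, so (3.3) gives
$$\langle e(x),e(y)\rangle\to\tau^2\lambda_n(x).$$
The noise at $y$ is uncorrelated with the data, so $\tau\le\|e(y)\|\le2\sigma+o(1)$. Hence $\rho(x,y)\to0$ exactly when $\lambda_n(x)=0$. Q.E.D.

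It remains to show that $A$ is nonsingular and that the discontinuities really occur. Call $K$ *strictly positive definite* if the values of $Y$ at distinct points are always linearly independent. This is the condition under which the matrix formulas used by Cabannes make sense for every network.

**Theorem 3.2:**

(a) Let $Z$ be differentiable in q.m. Suppose that $K$ is not constant and, if $m=1$, not a finite sum of cosines. Then $A$ is positive definite. For each direction $u$, the limit in (1.1) is less than $1$ at all points $x=x_n+tu$ with $t\ne0$ small enough.

(b) Let $Z$ be discontinuous in q.m., with $K$ strictly positive definite. Suppose that $f(x_n)\neq0$, or that $K$ is continuous and nonzero at some point. Then there is an $x$ for which $s_y(x)\not\to s(x)$ as $y\to x_n$.

**Proof:** Place the origin at $x_n$.

(a) Suppose $u'Au=0$ for a unit vector $u$. Then $u'D=0$, so by (3.2) we have $u'\nabla Y\in V$, say $u'\nabla Y=\sum b_jY(x_j)$. The isometry turns this into
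$$i\,u'\omega=\sum b_je^{i\omega'x_j}\quad\text{on the support of }\mu.\tag{3.4}$$

If $m=1$, the difference of the two sides is an entire function that is nonzero for large real $|\omega|$. It has finitely many real zeros, so $K$ is a finite sum of cosines. This was excluded.

If $m\ge2$, the support contains a sphere $|\omega|=R>0$, on which the left side of (3.4) is not constant. So a longest $x_k$ with $b_k\ne0$ exists and is nonzero. Put $v=x_k/|x_k|$ and take a unit vector $v_\perp$ orthogonal to $v$. For $\omega=R(v\sin\phi+v_\perp\cos\phi)$, both sides of (3.4) are entire in $\phi$, so they agree at $\phi=-it$. There the left side is $O(e^t)$, and the $j$-th term on the right has modulus
$$|b_j|\exp(R\,v'x_j\sinh t).$$
We have $v'x_j<|x_k|$ for all other $j$ with $b_j\neq0$. So as $t\to+\infty$ the $k$-th term dominates both the other terms and the left side, a contradiction.

Thus $A$ is positive definite. For $x=tu$, (3.2) gives $w'u=t\,u'Au+o(t)$, which is nonzero for small $t\neq0$.

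(b) Suppose $s_y(x)\to s(x)$ for every $x$. The errors $e(y)$ are bounded as $y\to0$, so (2.2) gives $\langle e(x),e(y)\rangle\to0$ for every $x$. Since $e(y)$ lies in the span of the $e(x)$, it tends weakly to $0$.

The weights $\lambda_j(y)$ are bounded, because the $Y(x_j)$ are linearly independent. Choose $y_k\to0$ such that $\lim K(|y_k|)<\sigma^2$ and $\lambda_j(y_k)\to b_j$ for each $j$. Then
$$Y(z+y_k)\to\sum b_jY(z+x_j)\quad\text{weakly},\tag{3.5}$$
first for $z=0$, and hence for all $z$ by stationarity.

We show that $b_j=0$ for $j<n$. For $\xi\perp V$ we have $\langle\xi,Y(y)\rangle=\langle\xi,e(y)\rangle\to0$ as $y\to0$. Take $y=y_{k_1}+\dots+y_{k_q}$ and let the indices tend to infinity one after another. By (3.5), the variable
$$\sum_{j_1,\dots,j_q}b_{j_1}\cdots b_{j_q}\,Y(x_{j_1}+\dots+x_{j_q})$$
is orthogonal to every such $\xi$, and so lies in $V$. Suppose some $x_l\neq0$ has $b_l\ne0$, and take a longest one. The coefficient of $Y(qx_l)$ in the sum is then $b_l^q\ne0$. For large $q$ the point $qx_l$ is not a station, which contradicts strict positive definiteness.

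Now (3.5) and unbiasedness reduce to
$$K(|z+y_k|)\to b_nK(|z|)\quad\text{for all }z,\qquad f(0)=b_nf(0).$$
Taking $z=0$ shows that $b_n<1$. Therefore $f(0)=0$, and $K$ vanishes wherever it is continuous. This contradicts the hypothesis. Q.E.D.

The following examples show why the original statement has to be qualified.

1. *The point $x$ cannot be arbitrary.* Take one station, a constant mean and a smooth $K$ with compact support. By (3.1), $\rho^*=0$ in every direction when $x$ is far from $x_1$.

2. *Degenerate covariances must be excluded.* Let $f\equiv1$. If $K$ is constant, then $s\equiv s_y\equiv0$. On the line, let
$$Y(x)=\xi_0+\xi_1\cos\varphi(x)+\xi_2\sin\varphi(x),$$
with the $\xi_i$ centered and orthonormal and $\varphi$ additive, so that $K=1+\cos\varphi$. Three stations at which $\varphi$ takes distinct values modulo $2\pi$ again give $s\equiv s_y\equiv0$. The field is differentiable if $\varphi(x)=x$, and discontinuous if $\varphi$ is discontinuous.

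3. *Pure white noise with $f(x_n)=0$ is an exception to assertion 3.* For $x\ne x_n$, a nonzero weight on $x_n$ only adds variance, so $\lambda_n(x)=0$. The covariances of Theorem 3.1(c) are all strictly positive definite, so by Theorem 3.2(b) this is the only such model with no discontinuity at any $x$.

4. *The cosine formula needs the condition on the mean.* For $n=p=1$ and $f(x_1)=1$, (3.2) gives
$$w=-K'(r)\,\frac{x-x_1}{r}+[\sigma^2f(x)-K(r)]\,\nabla f(x_1),$$
which need not be parallel to $x-x_1$.

We end with a consequence for network design, which Cabannes states in the plane and leaves unproved. Under the hypotheses of Theorem 3.2(a), add $m$ stations $y_i=x_n+t_iu_i$ in fixed linearly independent directions. The proof of (2.2) shows that the new variance is the squared distance from $e(x)$ to the span of $e(y_1),\dots,e(y_m)$. As the $t_i$ tend to $0$, the variables $e(y_i)/t_i$ tend to the linearly independent variables $u_i'D$. These span the same space as $D_1,\dots,D_m$, so the variance tends to
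$$s(x)-w'A^{-1}w.$$
In the limit, the gain from such a cluster of $m+1$ measurements does not depend on the directions chosen.
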